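# Variance Reduction Is Nearly Sample-Optimal for Nonconvex Optimization, Even with Unlimited Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) finds an $\epsilon$-stationary point of a smooth nonconvex expected loss from $\mathcal O(\epsilon^{-4})$ samples, and variance reduction improves this to $\mathcal O(\epsilon^{-3})$ under mean-square smoothness. The matching lower bounds count gradient queries. They do not limit the data needed by an algorithm that stores and replays its samples, for which the known lower bound is only about $\epsilon^{-2}$. We close this gap up to logarithmic factors, for both i.i.d. and Markovian samples. On a chain with mixing time $\tau$, every algorithm needs $\tilde\Omega(\tau\epsilon^{-3})$ samples under mean-square smoothness and $\tilde\Omega(\tau\epsilon^{-4})$ samples without it. This holds even if the algorithm sees each sampled loss in full and has unlimited computation. A single-pass batch method attains both rates. The proof builds a problem on hyperbolic space in which every stage uses up a sample, and transfers it to Euclidean space without creating stationary points.

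## 1 Introduction

Many learning problems ask for a point at which a nonconvex expected loss $F(\theta)=\mathbb E f(\theta;\xi)$ has a small gradient. The data may be independent or, as in reinforcement learning, may come from one trajectory of a Markov chain. Data often cost more than computation, so the number of samples is a basic measure of efficiency. SGD needs $\mathcal O(\epsilon^{-4})$ independent samples to reach $\|\nabla F(\theta)\|\le\epsilon$ (Ghadimi and Lan, 2013).

There are two common ways to save data. The first is *variance reduction*, which computes a batch gradient once per epoch and corrects it with gradient differences (Johnson and Zhang, 2013; Nguyen et al., 2017). Under mean-square smoothness it needs $\mathcal O(\epsilon^{-3})$ samples (Fang et al., 2018; Wang et al., 2019). Arjevani et al. (2023) proved that the exponents 4 and 3 are optimal when every gradient query is charged.

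The second is *replay*, which stores samples and evaluates them again at later iterates. Examples include multi-pass training, empirical risk minimization, and the resampling of a trajectory batch in variance reduced temporal difference learning (Korda and La, 2015; Xu et al., 2020). Foster et al. (2019) modeled unlimited reuse by a *global oracle* that reveals the whole function $f(\cdot;\xi)$. They showed that for convex $F$ with gradient variance $\sigma^2$, the sample complexity is $\tilde\Theta(\sigma^2/\epsilon^2)$. Smoothness and the initial gap then matter only logarithmically. To our knowledge, no polynomially larger lower bound was known for nonconvex $F$. This leaves three questions.

- With i.i.d. samples, can replay remove the polynomial dependence on smoothness and the initial gap, as it does for convex objectives?
- Can any amount of computation improve the exponents of SGD and of variance reduction?
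- With Markovian samples, what is the shortest trajectory from which a stationary point can be found?

### 1.1 Our Contributions

We answer the first two questions negatively and the third up to logarithmic factors. Table 1 lists the bounds, where $L$ is the smoothness constant and $\Delta$ is the initial gap.

For i.i.d. samples, we show that $\tilde\Omega(L\Delta/\epsilon^2)$ samples can be necessary even if every loss is $L$-smooth and the gradient noise is everywhere $\tilde{\mathcal O}(\epsilon)$. This is about one new sample per iteration of gradient descent. A convex problem with the same parameters needs only polylogarithmically many samples.

For Markovian samples, we prove lower bounds for arbitrary functions of the trajectory, and match them with a method that never returns to an earlier batch. The case $\tau=1$ determines both exponents for the global oracle.

The main new work is in the lower bounds. An algorithm that sees whole functions cannot be slowed down by hiding directions from its queries, so the obstruction must be statistical. We construct nested estimation problems in which an accurate answer at one stage leads to a region where some sample carries no further information. The stages have geometrically decreasing scales. Hyperbolic geometry turns each change of scale into a bounded decrease of the objective, and an exact penalty brings the problem back to Euclidean space.

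**Table 1.** Dimension-free sample complexity with unlimited replay.

| Setting | Previous lower bound | Lower bound (Theorem 2) | Upper bound (Theorem 3) |
|---|---|---|---|
| Bounded variance | $\tilde\Omega(\tau\sigma^2/\epsilon^2)$ | $\tilde\Omega(\tau L\Delta\sigma^2/\epsilon^4)$ | $\mathcal O(\tau L\Delta\sigma^2/\epsilon^4)$ |
| Mean-square smooth | $\tilde\Omega(\tau\sigma^2/\epsilon^2)$ | $\tilde\Omega(\tau L\Delta\sigma/\epsilon^3)$ | $\mathcal O(\tau L\Delta\sigma/\epsilon^3)$ |

*Note: Up to logarithms, the previous bound is that of mean estimation. The upper bounds are known for i.i.d. samples.*

### 1.2 Related Work

**Optimization with Markovian samples.** Duchi et al. (2012), Dorfman and Levy (2022), Even (2023) and Beznosikov et al. (2023) studied first-order methods along a trajectory. Peng (2026) treated variance reduction for constrained nonconvex problems. Xu et al. (2020) showed that averaging over a trajectory batch of size $M$ gives squared error $\mathcal O(1/M)$, and our upper bound uses a stationary version of their calculation. Slowing a chain down to gain a factor $\tau$ in a lower bound is standard (Duchi et al., 2012; Nagaraj et al., 2020).

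**Limits of data reuse.** Fingerprinting arguments show that accurate estimates correlate with individual samples (Bun et al., 2014; Dwork et al., 2015). Hardt and Ullman (2014) and Steinke and Ullman (2015) let an interactive adversary identify samples and exclude them from later queries. We use the same principle. Here, however, the adversary must be written into a fixed smooth loss that the algorithm can inspect everywhere, and the expected loss must have no unintended stationary points.

**Geometric tools.** We use the negative-type kernel $\log\cosh d$ of hyperbolic space (Faraut and Harzallah, 1974) and the square-root weights of the tree embedding of Bourgain (1986). We also use dimension-free extension and smoothing theorems (Wells, 1973; Le Gruyer, 2009; Lasry and Lions, 1986). The randomized encoding in Appendix B resembles classical shadows (Huang et al., 2020).

## 2 Problem Formulation and Preliminaries

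### 2.1 Finding Stationary Points from a Trajectory

Let $\xi_1,\xi_2,\dots$ be a Markov chain on $\Xi$ with kernel $\mathsf P$ and stationary distribution $\pi$. Let $f:\mathbb R^D\times\Xi\to\mathbb R$ be differentiable in its first argument. Set $F=\mathbb E_\pi f(\cdot;\xi)$, and suppose that $\nabla F=\mathbb E_\pi\nabla f(\cdot;\xi)$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1** (Smooth objective). $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$.

**Assumption 2** (Bounded variance). $\mathbb E_\pi\|\nabla f(\theta;\xi)-\nabla F(\theta)\|^2\le\sigma^2$ for all $\theta$.

**Assumption 3** (Mixing). $\sup_\xi d_{TV}(\mathsf P^\tau(\xi,\cdot),\pi)\le1/4$ for an integer $\tau\ge1$.

**Assumption 4** (Mean-square smoothness). $\mathbb E_\pi\|\nabla f(\theta;\xi)-\nabla f(\theta';\xi)\|^2\le L^2\|\theta-\theta'\|^2$ for all $\theta,\theta'$.

An *estimator* is any randomized map from $(\xi_1,\dots,\xi_N)$ to a point $\hat\theta$. It knows $f$ and all the constants, but not the chain. The *sample complexity* is the least $N$ such that, for every $D$, $\Xi$ and $f$, some estimator attains $\|\nabla F(\hat\theta)\|\le\epsilon$ with probability at least $3/4$ on every admissible chain.

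We write $\ell=\log(e+L\Delta/\epsilon^2)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2 Hyperbolic Space

Let $\mathbb H=\{(x,y):x\in\mathbb R^m,\ y>0\}$ have the metric $(\|dx\|^2+dy^2)/y^2$ and distance $d$. For $R\ge3$ and a compact convex set $X\subset\{\|x\|\le1/2\}$ with $0$ in its interior, define
$$B(X,R)=\{(x,y):x\in X,\ y\ge e^{-R},\ \|x\|^2+y^2\le1\}.$$
This compact set is geodesically convex, being the intersection of a convex vertical cylinder, a horoball and a hyperbolic half-space.

A smooth map from a neighborhood of $B$ into a Hilbert space is *$A$-regular* if its first and second derivatives along unit-speed geodesics have norm at most $A$ at all points of $B$. A point $p\in B$ is *$\eta$-stationary* for a real function $\varphi$ if the initial derivative of $\varphi$ is at least $-\eta$ along every unit-speed geodesic in $B$ starting at $p$. For $A$-regular $\varphi$, this implies
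$$\varphi(q)\ge\varphi(p)-\eta\,d(p,q)-A\,d(p,q)^2\qquad\text{for all }q\in B.\tag{1}$$

## 3 Variance Reduction and Replay

We first describe the algorithm that turns out to be nearly optimal, and then explain why existing lower bounds do not show this.

### 3.1 A Single-Pass Algorithm

Algorithm 1 applies the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018) to consecutive pieces of the trajectory. For $Q=1$ it is minibatch SGD.

> **Algorithm 1** (Variance reduction with Markovian batches)
>
> **Input:** iteration count $T$, epoch length $Q$, batch sizes $M_0,M_1$, and $\theta_0=0$.
>
> For $t=0,\dots,T-1$:
> 1. Skip $\tau\lceil\log_2(8T)\rceil$ samples.
> 2. If $Q$ divides $t$, let $v_t$ be the average of $\nabla f(\theta_t;\xi)$ over the next $M_0$ samples.
> 3. Otherwise, let $v_t-v_{t-1}$ be the average of $\nabla f(\theta_t;\xi)-\nabla f(\theta_{t-1};\xi)$ over the next $M_1$ samples.
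> 4. Set $\theta_{t+1}=\theta_t-v_t/(2L)$.
>
> **Output:** a uniformly random one of $\theta_0,\dots,\theta_{T-1}$.

### 3.2 Why Query Lower Bounds Do Not Cover Replay

In the basic construction of Arjevani et al. (2023), the sample is a Bernoulli variable with mean of order $\epsilon^2/\sigma^2$. Only its rare value reveals a new direction. Once both values have been stored, a weighted average gives the exact gradient everywhere. Thus $\mathcal O(\sigma^2/\epsilon^2)$ samples solve this instance with replay. Their extension to algorithms that choose which sample to query still charges each query.

A sample lower bound must instead exploit the dependence of the output on the data, since the gradient at any fixed point is easy to estimate. It must also apply to algorithms that deliberately guard against overfitting.

## 4 Main Results

We begin with independent samples and small noise, which isolates the cost of reusing data. We then add large variance and temporal dependence.

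### 4.1 Lower Bound with i.i.d. Samples

The construction rests on posterior shrinkage. Let $\mu$ have independent uniform coordinates, and let $z^1,\dots,z^s$ be normalized sign vectors with mean $\mu$. In high dimension, every bounded vector $u$ computed from these samples satisfies
$$\langle u,\mu\rangle\approx\frac1{s+2}\sum_{j=1}^s\langle u,z^j\rangle .$$
Hence solving $\langle u,\mu\rangle=1/4$ forces some $\langle u,z^j\rangle$ noticeably above $1/4$. We let the next problem depend on $u$, and give sample $j$ information about it only where $\langle u,z^j\rangle$ is not too large. This test uses only the sample itself, so inspecting it reveals nothing more about $\mu$. Consequently, $n$ samples cannot solve $n+1$ stages.

Let $E(x)$ be the sum of the squared, suitably scaled residuals of the stages. On $\mathbb H$, the function $\log((E(x)+y^2)/y)$ has slope bounded away from zero until $E$ is exponentially small. This gives the first lemma, proved in Appendix B.

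**Lemma 1.** *For every sufficiently large $n$, there are a set $B=B(X,R)$ with $R\le Cn\log n$, a finite family $(\varphi_z)_{z\in\mathcal Z}$ of $C$-regular functions with $|\varphi_z|\le R+1$ on $B$, and a prior over distributions $\pi$ on $\mathcal Z$, with the following property. Given $n$ independent samples from $\pi$, any estimator returns a $\frac1{160}$-stationary point of $\mathbb E_\pi\varphi_z$ with probability at most $1/50$.*

The second lemma, proved in Appendix C, transfers any such problem to Euclidean space. Its constants do not depend on the dimension of $\mathbb H$.

**Lemma 2.** *For every $A_0\ge1$ and $\eta\in(0,1)$ there is a constant $C'$ with the following property. Given $B=B(X,R)$, put $\lambda=\sqrt{\log R}$. There exist*

- *a dimension $D$ and a map $p:\mathbb R^D\to B$;*
- *a $C'\lambda^3$-smooth function $J:\mathbb R^D\to[0,\infty)$ with $J(0)=0$;*
- *for each $A_0$-regular $\varphi$ with $|\varphi|\le R+1$ on $B$, a function $g_\varphi:\mathbb R^D\to[-C'R,C'R]$ that is $C'\lambda$-Lipschitz and $C'\lambda$-smooth.*

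*For every finitely supported distribution of $\varphi$, if $\|\nabla(J+\mathbb Eg_\varphi)(\theta)\|\le1/(C'\lambda)$, then $p(\theta)$ is $\eta$-stationary for $\mathbb E\varphi$.*

**Theorem 1.** *There are absolute constants $C_1\ge1$ and $n_0\ge16$ such that the following holds for $n\ge n_0$ and $\lambda=\sqrt{\log n}$. On some $\mathbb R^D$ there are a $C_1\lambda^3$-smooth function $J$ and a finite family $(g_z)_{z\in\mathcal Z}$ of $C_1\lambda$-Lipschitz, $C_1\lambda$-smooth functions for which $F_\pi=J+\mathbb E_\pi g_z$ satisfies:*

1. *$F_\pi(0)-\inf F_\pi\le C_1n\lambda^2$ for every $\pi$.*
2. *Under some prior on $\pi$, every estimator given $n$ independent samples attains $\|\nabla F_\pi(\hat\theta)\|\le1/(C_1\lambda)$ with probability at most $1/50$.*

*Proof.* Apply Lemma 2 with $\eta=1/160$ to the family of Lemma 1, and use $R\le Cn\log n$. The map $p$ does not depend on $\pi$, so $p(\hat\theta)$ is an estimator to which Lemma 1 applies. ∎

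After the rescaling in Appendix D, Theorem 1 says that $\Omega(L\Delta\epsilon^{-2}\ell^{-7/2})$ samples are necessary for small $\epsilon$. In these instances every loss is $L$-smooth and the gradient noise is everywhere at most $C\epsilon\ell$. By comparison, Foster et al. (2019) solve convex problems with these parameters from polylogarithmically many samples.

### 4.2 Sample Complexity with Markovian Samples

For a sufficiently large absolute constant $C_0$, consider the range
$$L\Delta\ge C_0\epsilon\sigma,\qquad\sigma\ge C_0\epsilon\ell.\tag{2}$$
For fixed positive $L,\Delta,\sigma$, it contains all sufficiently small $\epsilon$.

**Theorem 2.** *Suppose (2) holds. Under Assumptions 1–3 the sample complexity is at least*
$$c\,\frac{\tau L\Delta\sigma^2}{\epsilon^4\,\ell^{11/2}},$$
*and under Assumptions 1–4 it is at least*
$$c\,\frac{\tau L\Delta\sigma}{\epsilon^3\,\ell^{9/2}}.$$
*The hard chains are finite, stationary and reversible. For $\tau=1$ they are i.i.d.*

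For the upper bound, the next lemma shows that a batch of length $M$ is as accurate as about $M/\tau$ independent samples.

**Lemma 3.** *Suppose Assumption 3 holds and $\xi_1\sim\pi$. Every vector-valued $g$ with $\mathbb E_\pi g=0$ satisfies*
$$\mathbb E\Big\|\frac1M\sum_{i=1}^Mg(\xi_i)\Big\|^2\le\frac{14\tau}M\,\mathbb E_\pi\|g\|^2 .$$

**Theorem 3.** *Run Algorithm 1 with $T=\lceil64L\Delta/\epsilon^2\rceil$, $M_0=\lceil224\tau\sigma^2/\epsilon^2\rceil$ and $M_1=14\tau Q$. Take $Q=1$ under Assumptions 1–3, or $Q=\lceil\sigma/\epsilon\rceil$ under Assumptions 1–4. From any initial state, $\|\nabla F(\hat\theta)\|\le\epsilon$ with probability at least $3/4$. Under (2), the trajectory lengths are $\mathcal O(\tau L\Delta\sigma^2/\epsilon^4)$ and $\mathcal O(\tau L\Delta\sigma/\epsilon^3)$, respectively.*

The proofs are in Appendices D and E. The two theorems give the following.

**Corollary 1.** *In the range (2), the sample complexity with unlimited replay is $\tilde\Theta(\tau L\Delta\sigma^2/\epsilon^4)$ under Assumptions 1–3 and $\tilde\Theta(\tau L\Delta\sigma/\epsilon^3)$ under Assumptions 1–4.*

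Algorithm 1 stores a constant number of vectors and takes at most two gradients per sample. In the worst case, replay buffers, higher derivatives and exact empirical minimization can save at most a polylogarithmic factor in data over it.

## 5 Conclusion

We determined, up to logarithms, the dimension-free sample complexity of finding stationary points under bounded variance and under mean-square smoothness. The familiar exponents 4 and 3 are statistical limits as well as limits on gradient queries, and temporal dependence multiplies both bounds by the mixing time.

Our instances have finite but extremely large dimension, and the proof does not give the same bounds in dimension polynomial in $1/\epsilon$. The $\epsilon^{-3}$ bound also uses smoothness in mean square. We do not settle the exponent when every individual loss is $L$-smooth and $\sigma$ is constant.

# Supplementary Materials

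## A Useful Lemmas

The first two lemmas are published results, valid in every real Hilbert space $\mathcal H$.

**Lemma 4** (Wells, 1973; Le Gruyer, 2009; see also Azagra et al., 2018). *Let $S\subset\mathcal H$, $\phi:S\to\mathbb R$ and $G:S\to\mathcal H$ satisfy, for all $a,b\in S$,*
$$|\phi(b)-\phi(a)-\langle G(a),b-a\rangle|\le A\|b-a\|^2,\qquad\|G(b)-G(a)\|\le A\|b-a\|.$$
*Then $\phi$ has a $CA$-smooth extension to $\mathcal H$ whose gradient equals $G$ on $S$.*

**Lemma 5** (Lasry and Lions, 1986). *Every bounded $A$-Lipschitz function on $\mathcal H$ is within uniform distance $A$ of a function that is $A$-Lipschitz and $CA$-smooth.*

**Lemma 6.** *Write $h=-\log y$. If $y^i\|\partial_x^i\partial_h^jg\|\le A$ on $B$ whenever $1\le i+j\le2$, then $g$ is $7A$-regular.*

*Proof.* The metric is $e^{2h}\|dx\|^2+dh^2$. A unit-speed geodesic has $\|x'\|\le y$ and $|h'|\le1$. The geodesic equations $x''=-2h'x'$ and $h''=e^{2h}\|x'\|^2$ give $\|x''\|\le2y$ and $|h''|\le1$. Now apply the chain rule. ∎

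We also use Klein coordinates centered at a point $o\in\mathbb H$. The coordinate $a(p)$ is the tangent vector at $o$ that points toward $p$ and has length $\tanh d(o,p)$. With $a=a(p)$ and $b=a(q)$, the hyperbolic law of cosines is
$$\cosh d(p,q)=\frac{1-\langle a,b\rangle}{\sqrt{(1-\|a\|^2)(1-\|b\|^2)}}.\tag{3}$$

## B Proof of Lemma 1: A Problem That Uses Up Its Samples

Throughout, $n$ exceeds a sufficiently large absolute constant. Set
$$K=n+1,\quad\gamma=n^{-3},\quad M=n^8,\quad\Lambda=n^{10},\quad y_0=\Lambda^{-K-1},\quad R=\log(1/y_0).$$
Define thresholds $t_k=\frac14+2(K+2-k)\gamma$ for $1\le k\le K+1$. They satisfy $t_{k+1}+\gamma=t_k-\gamma$.

**Step 1: Encoding the earlier stages**

We define finite sets of *cells* recursively. Let $\Omega_1$ be a singleton. Given $\Omega_k$ and an integer $m_k$, put
$$O_k=(\Omega_k\times\{\pm1\}^{m_k})\cup\{\bot\},\qquad\Omega_{k+1}=\Omega_k\times O_k^M.$$
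A cell of $\Omega_k$ thus lists $M$ elements of $O_l$ for every $l<k$.

The unknown parameter $\mu$ consists of vectors $\mu_k(\omega)\in\mathbb R^{m_k}$ for $k\le K$ and $\omega\in\Omega_k$. Under the prior, all coordinates are independent, and those at stage $k$ are uniform on $[-m_k^{-1/2},m_k^{-1/2}]$. Call $\mu$ *good* if every $\|\mu_k(\omega)\|\ge1/2$. These squared norms concentrate at $1/3$, and $\Omega_k$ does not depend on $m_k$. We may therefore choose $m_1,\dots,m_K\ge y_0^{-6}$ in turn so that $\mu$ is good with probability at least $0.99$.

The variable is $x=(x_1,\dots,x_K)$ with $x_k\in(\mathbb R^{m_k})^{\Omega_k}$. Write $u_k=\Lambda^kx_k$, and let
$$X=\{x:\|u_k\|\le1\text{ for all }k\},\qquad B=B(X,R).$$
Define $\psi_k\in\mathbb R^{\Omega_k}$ and $\chi_k\in\mathbb R^{O_k}$, both functions of $x$, by $\psi_1=1$ and
$$\chi_k(\omega,g)=\frac{\psi_k(\omega)+\langle u_k(\omega),g\rangle}{2\cdot2^{m_k/2}},\qquad\chi_k(\bot)=\frac{\sqrt{3-\|u_k\|^2}}2,\qquad\psi_{k+1}=\psi_k\otimes\chi_k^{\otimes M}.$$
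The constant function and the coordinate functions are orthonormal on the uniform cube. Hence, up to a fixed linear isometry,
$$\chi_k=\tfrac12\big(\psi_k,\ u_k,\ \sqrt{3-\|u_k\|^2}\big).\tag{4}$$
By induction, $\psi_k$ and $\chi_k$ are unit vectors. Their entrywise squares are probability distributions. Under $\psi_k^2$, the $M$ entries of a cell in $O_l$ are independent with law $\chi_l^2$.

A *table* $z$ is any collection of vectors $z_k(\omega)\in\mathbb R^{m_k}$ of norm at most 1. In particular, $\mu$ is a table. Write $\psi_kz_k$ for the vector with blocks $\psi_k(\omega)z_k(\omega)$, and define
$$b_k^z(x)=\langle u_k,\psi_kz_k\rangle,\qquad r_k^z=\Lambda^{-k}\big(b_k^z-\tfrac14\big),\qquad E^z=\|r^z\|^2,$$
$$\varphi_z(x,y)=\log\frac{E^z(x)+y^2}{y}.$$
On $X$ we have $|b_k^z|\le1$ and $\sqrt{E^z}\le2/\Lambda$. It follows that $|\varphi_z|\le R+1$ on $B$.

**Step 2: Bounding the derivatives**

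Let primes denote derivatives at $x\in X$ in a direction $v$. Put $s_0=0$ and $s_k=MKs_{k-1}+\Lambda^k\|v_k\|$. We claim that
$$\|\psi_k'\|\le MKs_{k-1},\quad\|\psi_k''\|\le(MKs_{k-1})^2,\quad\|\chi_k'\|\le s_k,\quad\|\chi_k''\|\le s_k^2.$$
The proof is by induction. The vector $\psi_k$ is a tensor product of at most $MK$ unit vectors $\chi_l$ with $l<k$, so the product rule gives the first two bounds. The map $u\mapsto\frac12(u,\sqrt{3-\|u\|^2})$ has first and second derivatives of norm at most 1 on the unit ball. So (4) gives the other two.

Consequently $|(b_k^z)'|\le s_k$ and $|(b_k^z)''|\le s_k^2$. Let $\beta=MK/\Lambda\le1/32$. Since $\Lambda^{-k}s_k=\sum_{l\le k}\beta^{k-l}\|v_l\|$, Young's convolution inequality gives
$$\sum_k(\Lambda^{-k}s_k)^2\le4\|v\|^2.\tag{5}$$
Using $|r_k^z|\le2\Lambda^{-k}$, we obtain
$$|(E^z)'|\le4\sqrt{E^z}\,\|v\|,\qquad|(E^z)''|\le24\|v\|^2.$$
Differentiating $\varphi_z=h+\log(E^z+e^{-2h})$ now yields
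$$y\|\partial_x\varphi_z\|\le2,\quad y^2\|\partial_x^2\varphi_z\|\le28,\quad y\|\partial_x\partial_h\varphi_z\|\le4,\quad|\partial_h\varphi_z|,\,|\partial_h^2\varphi_z|\le1.\tag{6}$$
By Lemma 6, $\varphi_z$ is $C$-regular for every table $z$.

**Step 3: Defining the samples**

For a table $z$, define $Y_l^z$ on $O_l$ by $Y_l^z(\omega,g)=2\langle g,z_l(\omega)\rangle$ and $Y_l^z(\bot)=0$. Odd moments on the cube vanish, so the mean of $Y_l^z$ under $\chi_l^2$ is
$$\frac12\sum_\omega\mathbb E_g\Big[\big(\psi_l(\omega)+\langle u_l(\omega),g\rangle\big)^2\langle g,z_l(\omega)\rangle\Big]=b_l^z(x).$$
For a scalar $a$ and vectors $u,w$ with $\|w\|\le1$, we have $\mathbb E_g(a+\langle u,g\rangle)^4\le3(a^2+\|u\|^2)^2$ and $\mathbb E_ge^{4|\langle g,w\rangle|}\le2e^8$. Applying Cauchy–Schwarz for each $\omega$ and summing gives $\mathbb E_{\chi_l^2}e^{|Y_l^z|}\le C$.

Call $z$ *active* at $\omega\in\Omega_k$ if, for every $l<k$, the average of $Y_l^z$ over the $M$ entries of $\omega$ in $O_l$ is at most $t_k$. This depends only on $\omega$ and $z_1,\dots,z_{k-1}$. Bernstein's inequality and a union bound give the following for every table $z$ and every $x\in X$, with $\delta=2Ke^{-cM\gamma^2}=2Ke^{-cn^2}$.

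- **(a)** If $b_l^z(x)\le t_k-\gamma$ for all $l<k$, the cells where $z$ is inactive have $\psi_k^2$-mass at most $\delta$.
- **(b)** If $b_l^z(x)\ge t_k+\gamma$ for some $l<k$, the cells where $z$ is active have $\psi_k^2$-mass at most $\delta$.

Since $R=\mathcal O(n\log n)$, we have $\sqrt\delta\le y_0^2$.

Given $\mu$, a sample is generated as follows. Draw a table $Z$ with mean $\mu$ and independent coordinates, those at stage $k$ lying in $\{\pm m_k^{-1/2}\}$. For $k=1,\dots,K$ in order, set $z_k(\omega)=Z_k(\omega)$ if $z$ is active at $\omega$, and $z_k(\omega)=0$ otherwise. Only $z$ is observed. Its law $\pi_\mu$ is supported on a finite set $\mathcal Z$ that does not depend on $\mu$. Write $\bar\varphi=\mathbb E_{\pi_\mu}\varphi_z$.

**Step 4: Comparing $\bar\varphi$ with $\varphi_\mu$**

Fix $\mu$ and $(x,y)\in B$. Each $b_k^Z(x)$ has mean $b_k^\mu(x)$ and variance at most $1/m_k$. By Chebyshev's inequality, with probability at least $1-Ky_0^2$ we have $|b_k^Z-b_k^\mu|\le y_0^2$ for all $k$. Work on this event.

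Let $k^*$ be the first $k$ with $b_k^\mu>\frac14+\gamma$, or $K$ if there is none. We claim that $|b_k^z-b_k^\mu|\le2y_0^2$ for $k\le k^*$. If this holds for all $l<k$, then $b_l^z\le\frac14+2\gamma\le t_k-\gamma$ for those $l$. By (a) and Cauchy–Schwarz, $|b_k^z-b_k^Z|\le\sqrt\delta\le y_0^2$, which completes the induction.

If $k^*<K$, the later stages contribute at most $3\Lambda^{-k^*-1}$ to $\|r^z-r^\mu\|$, while $\|r^\mu\|\ge\gamma\Lambda^{-k^*}$. In all cases,
$$\|r^z-r^\mu\|\le2y_0^2+\frac3{\gamma\Lambda}\|r^\mu\|\le\frac1n\|(r^\mu,y)\|.$$
Since $\varphi_z=2\log\|(r^z,y)\|-\log y$, this gives $|\varphi_z-\varphi_\mu|\le4/n$. Including the exceptional event,
$$\sup_B|\bar\varphi-\varphi_\mu|\le\frac4n+2(R+1)Ky_0^2\le\frac5n.\tag{7}$$

**Step 5: A stationary point solves every stage**

Let $\mu$ be good, and drop the superscript $\mu$. We have $\|\psi_k\mu_k\|\ge1/2$. Put $u_k^*=\psi_k\mu_k/\|\psi_k\mu_k\|$ if $b_k<1/4$, and $u_k^*=0$ otherwise. Consider the direction
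$$v_k=|r_k|(u_k^*-u_k).$$
Then $\|v\|\le2\sqrt E$, and $x+tv\in X$ for $0\le t\le1/2$. In this direction,
$$r_k'=\langle v_k,\psi_k\mu_k\rangle+\Lambda^{-k}\langle u_k,\psi_k'\mu_k\rangle.$$
The product of the first term with $r_k$ is at most $-r_k^2/4$. The second term is bounded in absolute value by $\beta\Lambda^{-(k-1)}s_{k-1}$. By (5), the vector of second terms has norm at most $4\beta\sqrt E$. Hence
$$E'\le-E/2+8\beta E\le-E/4.\tag{8}$$

Now let $p=(x,y)\in B$ satisfy $\sqrt{E(x)}>2y_0$. Define a curve $q_t$ for $0\le t\le1/2$ as follows.

- If $\sqrt E\ge2y$, take $q_t=(x,ye^t)$. The initial derivative of $\varphi_\mu$ is $(y^2-E)/(y^2+E)\le-3/5$.
- If $\sqrt E\le y/2$, take $q_t=(x,ye^{-t})$. The initial derivative is again at most $-3/5$.
- Otherwise take $q_t=(x+tv,y)$. By (8), the initial derivative is at most $-E/(4(E+y^2))\le-1/20$.

The curve stays in $B$, because $y\le4/\Lambda$ in the first and third cases and $y>4y_0$ in the second. In each case $d(p,q_t)\le4t$, and (6) gives
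$$\varphi_\mu(q_t)\le\varphi_\mu(p)-t/20+Ct^2.$$
If $p$ were $\frac1{160}$-stationary for $\bar\varphi$, then (1) and (7) would imply $t/40\le Ct^2+10/n$ for all $t\in[0,1/2]$. This fails for a small constant $t$ and large $n$. Thus every $\frac1{160}$-stationary point has $\sqrt{E(x)}\le2y_0$, and therefore
$$\big|b_k^\mu(x)-\tfrac14\big|\le2/\Lambda\qquad\text{for all }k\le K.\tag{9}$$

**Step 6: No estimator solves every stage**

Condition on the samples $z^1,\dots,z^n$ and the randomness of the estimator. This fixes its output $(x,y)$. It also fixes the set $I_k(\omega)$ of samples active at each cell.

Activity is a deterministic function of the earlier stages of the same sample. The likelihood is therefore a product of Bernoulli likelihoods, one for each observed nonzero coordinate. So the coordinates of $\mu$ remain independent under the posterior, and the Beta–Bernoulli formula gives the posterior mean
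$$\hat\mu_k(\omega)=\frac1{|I_k(\omega)|+2}\sum_{j\in I_k(\omega)}z_k^j(\omega).$$

For $1\le k\le K+1$, let
$$S_k=\{j:b_l^{z^j}(x)<t_k+\gamma\text{ for all }l<k\}.$$
These sets decrease and $|S_1|=n<K$. Hence $S_{k+1}=S_k=:S$ for some $k\le K$. Fix this $k$.

For $j\in S$, we have $b_l^{z^j}(x)<t_k-\gamma$ for all $l\le k$, so (a) applies. For $j\notin S$, (b) applies. Thus $I_k(\omega)=S$ outside a set of $\psi_k^2$-mass at most $n\delta$. By Cauchy–Schwarz,
$$\langle u_k,\psi_k\hat\mu_k\rangle\le\frac{\sum_{j\in S}b_k^{z^j}(x)}{|S|+2}+2\sqrt{n\delta}\le\frac{nt_1}{n+2}+2\sqrt{n\delta}\le\frac14-\frac1{4n}.$$
The last step uses $nt_1/(n+2)=\frac14-\frac1{2(n+2)}+\frac2{n^2}$.

The left side is the posterior mean of $b_k^\mu(x)$, and its posterior variance is at most $1/m_k$. Since $2/\Lambda\le1/(8n)$, the posterior probability of (9) is at most $64n^2/m_k\le1/100$. Adding the probability that $\mu$ is not good proves the lemma. ∎

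## C Proof of Lemma 2: Transfer to Euclidean Space

Constants in this appendix may depend on $A_0$ and $\eta$. We work in a Hilbert space $\mathcal H$ and pass to finite dimension in Step 5.

**Step 1: Embedding $B$**

We construct a $C\lambda$-regular map $\Psi=(\Psi_1,\Psi_2,\Psi_3)$ into $\mathcal H$ with
$$\|\Psi(p)-\Psi(q)\|\ge c\,d(p,q)\qquad\text{for }p,q\in B.\tag{10}$$
In Klein coordinates centered at $o=(0,1)$, set
$$\Psi_1(p)=\bigoplus_{k\ge1}\frac{a(p)^{\otimes k}}{\sqrt k},\qquad\Psi_2(p)=\|\Psi_1(p)\|^2.$$
Then $\langle\Psi_1(p),\Psi_1(q)\rangle=-\log(1-\langle a(p),a(q)\rangle)$, and (3) gives
$$\|\Psi_1(p)-\Psi_1(q)\|^2=2\log\cosh d(p,q).\tag{11}$$
Along a unit-speed geodesic, (11) implies $\langle\Psi_1'(s),\Psi_1'(t)\rangle=\operatorname{sech}^2(s-t)$. Hence $\|\Psi_1'\|=1$ and $\|\Psi_1''\|=\sqrt2$. In particular, $D\Psi_1$ preserves inner products.

Along such a geodesic, $U=\cosh d(\cdot,o)$ satisfies $U''=U$ and $|U'|\le U$. So $\Psi_2=2\log U$ is 2-regular.

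Let $\Gamma(x)=e^{-\|x\|^2/2}\bigoplus_{k\ge0}x^{\otimes k}/\sqrt{k!}$. Then $\langle\Gamma(x),\Gamma(x')\rangle=e^{-\|x-x'\|^2/2}$, and the first two derivatives of $\Gamma$ are bounded by absolute constants. Fix a smooth function $w$ with $w(t)=0$ for $t\le0$ and $w(t)=\sqrt t$ for $t\ge1$. With $h=-\log y\in[0,R]$, set
$$\Psi_3(x,y)=\Big(h,\ \bigoplus_{j=0}^{\lceil R\rceil}w(h-j)\,\Gamma(e^jx)\Big).$$
We check the conditions of Lemma 6. Each scaled derivative $y\partial_x$ contributes a factor $e^{j-h}$ to block $j$, so all terms with such a derivative are bounded by $C$. The other terms are controlled by $\sum_jw'(h-j)^2\le C\log R$ and $\sum_jw''(h-j)^2\le C$. Thus $\Psi$ is $C\lambda$-regular. Note also that $\Psi(o)=0$.

To prove (10), let $p,q$ have coordinates $(x,h)$ and $(x',h')$. Put $j_0=\lceil\log(1/\|x-x'\|)\rceil\in[0,\infty]$. A path that crosses horizontally at level $\min\{h,j_0\}$ shows that
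$$d(p,q)\le|h-h'|+2(h-j_0)_++e.$$
For $j\ge j_0$, the unit vectors $\Gamma(e^jx)$ and $\Gamma(e^jx')$ have inner product in $[0,e^{-1/2}]$. So block $j$ of the difference has squared norm at least $(1-e^{-1})w(h-j)^2$. Summing gives
$$\|\Psi_3(p)-\Psi_3(q)\|^2\ge|h-h'|^2+c\,(h-j_0-1)_+^2.$$
This proves (10) when $d(p,q)$ exceeds a constant. For smaller distances, (10) follows from (11).

**Step 2: Extending the losses**

Regard $\varphi$ as a function on $S=\Psi(B)$, and set $G(\Psi(p))=(D\Psi_1(p)\operatorname{grad}\varphi(p),0,0)$. Then $\|G\|\le A_0$ and $\langle G,D\Psi\,v\rangle=D\varphi\,v$. By polarization, the Hessians of $\Psi_1$ and $\varphi$ are bounded, so $G\circ\Psi$ is $C$-Lipschitz on $B$. Taylor's formula along the geodesic from $p$ to $q$ gives
$$|\varphi(q)-\varphi(p)-\langle G(\Psi(p)),\Psi(q)-\Psi(p)\rangle|\le C\lambda\,d(p,q)^2.$$
By (10) and Lemma 4, $\varphi$ has a $C\lambda$-smooth extension $g_1$ with gradient $G$ on $S$.

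We modify $g_1$ away from $S$ to make it Lipschitz. By (10), $\varphi$ is $C$-Lipschitz on $S$. Extend it to a $C$-Lipschitz function on $\mathcal H$, truncate to $[-R-1,R+1]$, and apply Lemma 5 to obtain $g_2$.

Next apply Lemma 5 to $\min\{\operatorname{dist}(\cdot,S),3\}$. Compose the result with a smooth cutoff that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. This gives a $C$-Lipschitz, $C$-smooth function $\zeta:\mathcal H\to[0,1]$ that equals 1 on $S$ and vanishes at distance at least 3 from $S$. Define
$$g_\varphi=g_2+\zeta\,(g_1-g_2).$$
Within distance 4 of $S$, both $g_1-g_2$ and its gradient are bounded by $C\lambda$. By the product rule, $g_\varphi$ is $C\lambda$-Lipschitz and $C\lambda$-smooth. Moreover $|g_\varphi|\le CR$ and $g_\varphi\circ\Psi=\varphi$ on $B$.

Fix $A=C\lambda\ge1$ so that $\Psi$ is $A$-regular and every $g_\varphi$ is $A$-Lipschitz and $A$-smooth.

**Step 3: Contracting a mixture**

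Let $\mathcal C$ be the set of points $\int\Psi\,d\nu$, where $\nu$ is a probability measure on $B$. It is convex and compact. For $W=(W_1,W_2,W_3)\in\mathcal H$, define $V(W)=W_2-\|W_1\|^2$. By (11),
$$V\Big(\int\Psi\,d\nu\Big)=\iint\log\cosh d(p,q)\,d\nu(p)\,d\nu(q).$$
So $V\ge0$ on $\mathcal C$ and $V=0$ on $S$.

We claim that every $W\in\mathcal C\setminus S$ is the start of a curve $W(t)$ in $\mathcal C$ such that, for some $\alpha>0$,
$$\frac{d}{dt}V(W(t))\Big|_{t=0}\le-\alpha,\qquad\|W'(0)\|\le3A\alpha.\tag{12}$$

Write $W=\int\Psi\,d\nu$, where $\nu$ is not a point mass. Let $\bar p$ minimize the coercive function $q\mapsto\int\log\cosh d(p,q)\,d\nu(p)$ over $\mathbb H$. Projection onto $B$ does not increase distances to points of $B$, so we may take $\bar p\in B$. In Klein coordinates centered at $\bar p$, the first-order condition is $\int a\,d\nu=0$. Put $\alpha=\int\|a\|^2d\nu>0$.

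Move each $p$ toward $\bar p$ at the constant speed $\tanh d(p,\bar p)$. For $t\le1$ it stays in $B$. Let $W(t)$ be the mean of $\Psi$ over the moved points. At $t=0$, the coordinate of $p$ has derivative $-(1-\|a\|^2)a$. Differentiating the logarithm of (3) gives
$$\frac d{dt}\log\cosh d(p_t,q_t)\Big|_{t=0}=-\frac{\|a-b\|^2}{1-\langle a,b\rangle}\le-\frac{\|a-b\|^2}2.$$
Integrating and using $\int a\,d\nu=0$ proves the first part of (12).

For the second part, let $s=d(p,\bar p)$. The derivative of $\Psi$ along the geodesic from $\bar p$ to $p$ changes by at most $A\min\{s,2\}\le3A\tanh s$. Hence the initial velocity of $\Psi(p_t)$ differs from $-D\Psi(\bar p)a(p)$ by at most $3A\|a(p)\|^2$. The linear term integrates to zero, which proves (12).

**Step 4: Constructing the penalty**

Set $\kappa_1=12A^2$ and $\kappa_2=48A^3/\eta\ge4\kappa_1$, and define
$$J(\theta)=\min_{W\in\mathcal C}\Big\{\kappa_1V(W)+\frac{\kappa_2}2\|\theta-W\|^2\Big\}.$$
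The minimized function is $(\kappa_2/2)$-strongly convex in $W$. Its minimizer $W_\theta$ is therefore unique and 2-Lipschitz in $\theta$. The gradient $\nabla J(\theta)=\kappa_2(\theta-W_\theta)$ is then $3\kappa_2$-Lipschitz. Also $J\ge0$ and $J(0)=0$.

If $W_\theta\notin S$, optimality along the curve in (12) gives $\kappa_1\alpha\le3A\alpha\|\nabla J(\theta)\|$. Thus
$$\|\nabla J(\theta)\|<4A\quad\Longrightarrow\quad W_\theta\in S.\tag{13}$$
Define $p(\theta)=\Psi^{-1}(W_\theta)$ if $W_\theta\in S$, and $p(\theta)=o$ otherwise.

**Step 5: Recovering a stationary point in finite dimension**

The set $\mathcal C\cup\{D\Psi(p)v:p\in B,\ \|v\|\le1\}$ is compact. Choose a finite-dimensional subspace $\mathcal H_0$ within distance $A/\kappa_2$ of each of its points, and let $\Pi$ be the orthogonal projection onto $\mathcal H_0$. Identify $\mathcal H_0$ with $\mathbb R^D$ and restrict all functions to it.

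Let $\bar g=\mathbb Eg_\varphi$. Suppose that $\theta\in\mathcal H_0$ and $\|\Pi\nabla(J+\bar g)(\theta)\|\le\eta/(4A)$. Then
$$\|\Pi\nabla J(\theta)\|\le2A,\qquad\|(I-\Pi)\nabla J(\theta)\|=\kappa_2\|(I-\Pi)W_\theta\|\le A.$$
So $\|\nabla J(\theta)\|\le3A$. By (13), $W_\theta=\Psi(p)$ for $p=p(\theta)$, and $\|\theta-W_\theta\|\le3A/\kappa_2$.

Let $v$ be the initial velocity of a unit-speed geodesic from $p$ in $B$, and put $\tilde v=D\Psi(p)v$. Since $V=0$ on $S$, optimality of $W_\theta$ gives $\langle\nabla J(\theta),\tilde v\rangle\le0$. Therefore
$$\begin{aligned}D(\mathbb E\varphi)(p)\,v=\langle\nabla\bar g(W_\theta),\tilde v\rangle&\ge\langle\nabla(J+\bar g)(\theta),\tilde v\rangle-\frac{3A^3}{\kappa_2}\\&\ge-\frac\eta4-\frac{4A^2}{\kappa_2}-\frac{3A^3}{\kappa_2}\ge-\eta.\end{aligned}$$
The second inequality splits $\tilde v$ into $\Pi\tilde v$ and $(I-\Pi)\tilde v$, and uses $\|\nabla(J+\bar g)(\theta)\|\le4A$. Hence $p$ is $\eta$-stationary for $\mathbb E\varphi$. ∎

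## D Proof of Theorem 2: Lower Bound with Markovian Samples

**Step 1: Rescaling and making informative samples rare**

Take the instance of Theorem 1, with $n$ chosen in Step 2. Following Arjevani et al. (2023), we let a sample be informative only with a small probability $\rho$. Give $\Xi=\mathcal Z\cup\{\varnothing\}$ the distribution $\pi'=\rho\pi+(1-\rho)\delta_\varnothing$, and define
$$f(\theta;\varnothing)=aJ(\theta/b),\qquad f(\theta;z)=aJ(\theta/b)+\frac a\rho\,g_z(\theta/b),$$
where
$$\frac ab=C_1\lambda\epsilon,\qquad\rho=\frac{C_1^4\lambda^4\epsilon^2}{\sigma^2}.$$
Then $F(\theta)=aF_\pi(\theta/b)$. So $\|\nabla F(\theta)\|\le\epsilon$ exactly when $\|\nabla F_\pi(\theta/b)\|\le1/(C_1\lambda)$. For $\rho\le1$, we have the following bounds.

- The gradient variance is at most $(a/b)^2C_1^2\lambda^2/\rho=\sigma^2$.
- The initial gap is at most $aC_1n\lambda^2$.
- The smoothness constant of $F$ is at most $2C_1\lambda^3a/b^2=2C_1^3\lambda^5\epsilon^2/a$.
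- By Minkowski's inequality, the mean-square smoothness constant is at most $\rho^{-1/2}$ times the preceding bound, which is $2C_1\lambda^3\epsilon\sigma/a$.

**Step 2: Choosing the parameters**

For Assumptions 1–3, take $a=2C_1^3\lambda^5\epsilon^2/L$ and the largest $n$ with
$$n(\log n)^{7/2}\le\frac{L\Delta}{2C_1^4\epsilon^2}.$$
For Assumptions 1–4, take $a=2C_1\lambda^3\epsilon\sigma/L$ and the largest $n$ with
$$n(\log n)^{5/2}\le\frac{L\Delta}{2C_1^2\epsilon\sigma}.$$
If $C_0$ is large, (2) ensures that $n\ge n_0$, $\log n\le\ell$ and $\rho\le1$. The assumptions on the objective then hold. In the two cases, respectively,
$$\frac n\rho\ge\frac{cL\Delta\sigma^2}{\epsilon^4\ell^{11/2}},\qquad\frac n\rho\ge\frac{cL\Delta\sigma}{\epsilon^3\ell^{9/2}}.\tag{14}$$
The first choice of $a$ and $n$, used with $\rho=1$, gives the statement following Theorem 1.

**Step 3: Slowing down the chain**

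Start the chain from $\pi'$. At each step, redraw the state from $\pi'$ with probability $\min\{1,2/\tau\}$, and otherwise keep it. This chain is reversible. Its distance from $\pi'$ after $\tau$ steps is at most $e^{-2}<1/4$, so Assumption 3 holds.

Let $N\le\tau n/(32\rho)$. During the first $N$ steps, the expected number of draws that land in $\mathcal Z$ is at most $\rho(1+2N/\tau)\le n/8$. Except with probability $1/8$, the trajectory can therefore be simulated from $n$ independent samples of $\pi$ and coins that do not depend on $\pi$.

By Theorem 1, any estimator succeeds with probability at most $1/8+1/50<1/4$ on average over the prior. Hence it does so for some $\pi$. Combining this with (14) proves the theorem. ∎

## E Proof of Theorem 3: Upper Bound with Markovian Samples

### E.1 Proof of Lemma 3

Let $\delta_t=\sup_\xi d_{TV}(\mathsf P^t(\xi,\cdot),\pi)$. Assumption 3 implies $\delta_t\le2^{-\lfloor t/\tau\rfloor}$. Cauchy–Schwarz with respect to the measure $|\mathsf P^t(\xi,\cdot)-\pi|$ gives
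$$\|\mathsf P^tg(\xi)\|^2\le2\delta_t\big(\mathsf P^t\|g\|^2(\xi)+\mathbb E_\pi\|g\|^2\big).$$
Integrating against $\pi$ yields $\mathbb E_\pi\|\mathsf P^tg\|^2\le4\delta_t\mathbb E_\pi\|g\|^2$. Hence
$$|\mathbb E\langle g(\xi_i),g(\xi_{i+t})\rangle|\le2\sqrt{\delta_t}\,\mathbb E_\pi\|g\|^2.$$
Expand the square of the batch average and use $4\sum_{t\ge0}\sqrt{\delta_t}\le4\tau/(1-2^{-1/2})\le14\tau$. ∎

### E.2 Proof of Theorem 3

**Step 1: Decoupling the batches**

Given the past, the first state of each batch is within total variation $1/(8T)$ of $\pi$. The joint law of the batches is therefore within $1/8$ of the law of independent stationary batches. We analyze the algorithm under the latter law.

**Step 2: Bounding the estimation error**

Let $e_t=v_t-\nabla F(\theta_t)$, and let $t_0$ be the start of the epoch containing $t$. The increments of $e_t$ within an epoch are martingale differences. By Lemma 3 and Assumptions 2 and 4,
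$$\mathbb E\|e_t\|^2\le\frac{14\tau\sigma^2}{M_0}+\frac{14\tau L^2}{M_1}\sum_{s=t_0}^{t-1}\mathbb E\|\theta_{s+1}-\theta_s\|^2\le\frac{\epsilon^2}{16}+\frac1{4Q}\sum_{s=t_0}^{t-1}\mathbb E\|v_s\|^2.$$
For $Q=1$ the sums are empty, and Assumption 4 is not needed. Summing over $t$ gives
$$\sum_{t<T}\mathbb E\|e_t\|^2\le\frac{T\epsilon^2}{16}+\frac14\sum_{t<T}\mathbb E\|v_t\|^2.\tag{15}$$

**Step 3: Combining the bounds**

Smoothness of $F$ gives
$$F(\theta_{t+1})\le F(\theta_t)-\frac1{4L}\Big(\|\nabla F(\theta_t)\|^2+\frac12\|v_t\|^2-\|e_t\|^2\Big).$$
Summing and using (15),
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{4L\Delta}T+\frac{\epsilon^2}{16}\le\frac{\epsilon^2}8.$$
By Markov's inequality and Step 1, the failure probability on the actual trajectory is at most $1/4$.

The trajectory length is at most
$$T\tau\lceil\log_2(8T)\rceil+\lceil T/Q\rceil M_0+TM_1.$$
Under (2), $\log T=\mathcal O(\sigma/\epsilon)$ and $\sigma/\epsilon=\mathcal O(T)$. The length is thus $\mathcal O(\tau T\sigma^2/\epsilon^2)$ for $Q=1$, and $\mathcal O(\tau T\sigma/\epsilon)$ for $Q=\lceil\sigma/\epsilon\rceil$. ∎
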